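\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A Short Proof that Most Convolutional Networks\\ Admit Small Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daniely and Mehalel \cite{DM26} recently proved that one gradient step of constant Euclidean length flips the decision of a random convolutional neural network (CNN) with constant depth and a smooth activation. Their proof relies on Fourier decomposition, $\epsilon$-nets, and stability of the gradient in a ball around the input. We give a short, self-contained proof that needs none of these. Its tools are Gaussian moments, the inequalities of Markov and Chebyshev, and Taylor's theorem. The same proof covers non-abelian groups, and needs only a large constant number of channels instead of a logarithmic one.
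\end{abstract}

\section{Introduction}
A neural network that classifies an input $x$ correctly can often be made to err by a change to $x$ that is too small to notice. The changed input is called an adversarial example. Such examples were discovered in \cite{SZS14}. Soon afterwards, \cite{GSS15} found them with a single gradient computation, and suggested that this works because networks are close to linear.

\subsection{Background and related work}
For random networks, this explanation can be proved. The work \cite{DS20} treated fully connected ReLU networks of decreasing width, and found adversarial examples at distance $\tilde O(\lVert x\rVert/\sqrt d)$ from an input $x\in\R^d$. The width condition was relaxed in \cite{BCGT21} for two layers and in \cite{BBC21} for deeper networks, and was removed in \cite{MW23}.

CNNs are harder to analyze, because their neurons share weights. The work \cite{Dan25} used isoperimetry to show that random CNNs have adversarial examples, at a distance that is not optimal. The closest work to ours is \cite{DM26}, which reached the optimal order of distance, by a single gradient step, for CNNs over abelian groups. We know of no other proof of that theorem.

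\subsection{Our contribution}
We prove the main theorem of \cite{DM26} in full, using four short lemmas. As in \cite{DS20,BCGT21,DM26}, we show that the output is small, the gradient is large, and the network is nearly linear. The three technical parts of \cite{DM26} are replaced as follows.
\begin{enumerate}
\item \emph{Linearity.} Section~7 of \cite{DM26} compares the gradients at all points of a ball. We follow one gradient step forward through the network. In each layer the step is spread over many neurons, so a fourth moment shows that the Taylor error is polynomially small.
\item \emph{The norm of a layer.} Section~5 of \cite{DM26} bounds it by a constant, using representation theory, nets and Gaussian concentration. Against a polynomially small error, a logarithmic bound is enough, and we get one by counting walks.
\item \emph{The norm of the gradient.} Section~6 of \cite{DM26} proves exponential tail bounds for one position and one direction, and then passes to all positions and to the Frobenius norm. We apply Chebyshev's inequality to the whole Jacobian, viewed as a sum over independent channels.
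\end{enumerate}
The second change removes the assumption that the group is abelian. Together with the third, it also removes the logarithmic lower bound on the number of channels.

Several ideas are borrowed. From \cite{DM26} we keep the second moment bound on the output, the sign-flip symmetry of the weights, and the use of the Gaussian last layer after the others are fixed. Proving linearity only along the gradient is an idea of \cite{MW23}, where it is carried out for fully connected networks by Gaussian conditioning. Near-linearity caused by a wide random output layer also appears in \cite{LZB20}, and second and fourth moments of random Jacobians in \cite{Han18}. The walk count is the standard one for patterned random matrices \cite{BDJ06,BS08}. The bound it gives is a special case of the noncommutative Khintchine inequality \cite{LP91,Buc01}, which we do not need to invoke.

\subsection{Paper organization}
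Section~\ref{sec:prem} describes the model, Section~\ref{sec:results} states the theorem, and Section~\ref{sec:sketch} outlines the argument. The complete proof is in Sections~\ref{sec:norm}--\ref{sec:main}.

\section{Preliminaries}\label{sec:prem}
We write $\lVert\cdot\rVert$ for the (unnormalized) Euclidean norm of a vector and for the spectral norm of a matrix. For a matrix or column vector $A$ with $N$ rows, $S(A):=\lVert A\rVert_F^2/N$ is the average squared norm of a row.

\subsection{Architecture}
We use the model of \cite{DM26}. Let $G$ be a finite group, let $d_0,\ldots,d_t$ be the numbers of channels, and put $N_\ell:=|G|d_\ell$. We identify $L^2(G,\R^{d_\ell})$ with $\R^{N_\ell}$, indexing coordinates by a position $g\in G$ and a channel $j\in[d_\ell]$. Layer $\ell\in[t]$ has its own distinct offsets $g_1,\ldots,g_{n_\ell}\in G$ and matrices $W_1,\ldots,W_{n_\ell}\in\R^{d_\ell\times d_{\ell-1}}$, which define the $N_\ell\times N_{\ell-1}$ matrix $\Lambda_\ell$ through
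\[
(\Lambda_\ell x)(g)=\frac1{\sqrt{n_\ell}}\sum_{i=1}^{n_\ell}W_i\,x(g_ig).
\]
Given a coordinatewise activation $\sigma$ and a last layer $u\in\R^{N_t}$, the network computes
\[
h^{(0)}(x)=x,\qquad h^{(\ell)}(x)=\sigma\big(\Lambda_\ell h^{(\ell-1)}(x)\big),\qquad H_b(x)=\langle u,h^{(t)}(x)\rangle,
\]
and its decision is $\sign(H_b(x))$. The activation is $C^2$, and for some $L,\beta,c>0$ and all $r\in\R$,
\[
\sigma(0)=0,\qquad |\sigma'(r)|\le L,\qquad |\sigma''(r)|\le\beta,\qquad \sigma'(r)^2+\sigma'(-r)^2\ge 2c^2 .
\]
Let $d_{\min}$ and $d_{\max}$ be the smallest and largest $d_\ell$. We assume that $d_{\max}\le|G|$, and that for some $K\ge1$ we have $d_\ell\le Kd_{\ell-1}$ for all $\ell\in[t]$.

The input $f$ is fixed throughout. Write $h^{(\ell)}:=h^{(\ell)}(f)$, $z^{(\ell)}:=\Lambda_\ell h^{(\ell-1)}$ and $D_\ell:=\diag(\sigma'(z^{(\ell)}))$. By the chain rule, the Jacobian $J_\ell$ of the first $\ell$ layers at $f$ and the gradient $v$ satisfy
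\[
J_0=I,\qquad J_\ell=D_\ell\Lambda_\ell J_{\ell-1},\qquad v:=\nabla H_b(f)=J_t^\top u .
\]

The parameters $t,K,L,\beta,c$ are constants, and $O(\cdot)$ hides a dependence on them only. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $d_{\min}\to\infty$, at a rate that depends only on these constants. Note that $|G|\ge d_{\min}$ tends to infinity too.

\subsection{Initialization of the network}
The entries of the matrices $W_i$ of layer $\ell$ have law $\cN(0,1/d_{\ell-1})$, those of $u$ have law $\cN(0,1/N_t)$, and all of them are independent.

We call the variables $(W_i)_{jk}/\sqrt{n_\ell}$ the \emph{weights} of layer $\ell$. They are iid $\cN(0,1/m_\ell)$, where $m_\ell:=n_\ell d_{\ell-1}$. The weight indexed by $(i,j,k)$ sits in row $(g,j)$ and column $(g_ig,k)$ of $\Lambda_\ell$, for every $g\in G$, and all other entries are zero. Hence:
\begin{equation}\label{eq:pattern}
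\begin{gathered}
\text{each row of $\Lambda_\ell$ holds $m_\ell$ weights, each column holds $n_\ell d_\ell\le Km_\ell$ weights,}\\
\text{and no weight appears twice in a row or twice in a column.}
\end{gathered}
\end{equation}
In particular $\E[\Lambda_\ell^\top\Lambda_\ell]=\frac{n_\ell d_\ell}{m_\ell}I=\frac{N_\ell}{N_{\ell-1}}I$. So for every fixed $A$ with $N_{\ell-1}$ rows,
\begin{equation}\label{eq:isometry}
\E\,S(\Lambda_\ell A)=S(A).
\end{equation}

\subsection{Gaussian moments}
We use two textbook facts. The first is Wick's formula \cite{Iss18}: for centered, jointly Gaussian $X_1,\ldots,X_{2p}$,
\begin{equation}\label{eq:wick}
\E[X_1\cdots X_{2p}]=\sum_{\pi}\prod_{\{a,b\}\in\pi}\E[X_aX_b],
\end{equation}
where $\pi$ ranges over the $(2p-1)!!\le(2p)^p$ partitions of $[2p]$ into pairs. The second follows by diagonalization: if $\xi\sim\cN(0,I)$, $A$ is positive semidefinite and $Q=\xi^\top A\xi$, then
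\begin{equation}\label{eq:quadratic}
\E Q=\tr A,\qquad \Var Q=2\tr(A^2),\qquad\text{and hence}\qquad \E Q^2\le3(\E Q)^2 .
\end{equation}

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
There is a constant $d_\star=d_\star(t,K,L,\beta,c)$ such that the following holds whenever $d_{\min}\ge d_\star$. Let $0<\rho\le1$, fix $f$ with $\lVert f\rVert\le\rho\sqrt{N_0}$, and put $R:=6\rho(L/c)^t$. Then with probability at least $0.95$, the gradient $v=\nabla H_b(f)$ is nonzero and
\[
H_b\Big(f-R\frac{v}{\lVert v\rVert}\Big)<0<H_b\Big(f+R\frac{v}{\lVert v\rVert}\Big).
\]
\end{theorem}

The setting of \cite{DM26} is a special case. There $G$ is abelian, $|G|$ is large enough in terms of the constants, $d_{\max}\le|G|$, $d_{\ell-1}\ge c_wd_\ell$ and $d_{\min}\ge c_G\log|G|$, for constants $c_w,c_G>0$. So we may take $K=\max\{1,1/c_w\}$, and $d_{\min}\ge d_\star$ holds because $|G|$ is large. Choosing $\rho=1$ gives their main result.

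\begin{corollary}[{\cite[Theorem 3.1]{DM26}}]
In the setting of \cite{DM26}, let $f$ be a fixed input with $\lVert f\rVert_\infty\le1$. With probability at least $0.95$, one gradient step of Euclidean length $O(1)$ takes $f$ to a point $f'$ with $\sign(H_b(f'))\ne\sign(H_b(f))$.
\end{corollary}

As in \cite{DM26}, the step follows $-v$ if the decision at $f$ is positive, and $v$ if it is negative. For any nonzero $f$ with $\lVert f\rVert_\infty\le1$ we may also choose $\rho=\lVert f\rVert/\sqrt{N_0}$, which gives a step of length $O(\lVert f\rVert/\sqrt{N_0})$ even when most entries of $f$ are small.

Like \cite{DM26}, we need constant depth and a smooth activation. That paper also proves a two-sided bound on the singular values of a layer (its Theorem~3.2), which we neither use nor reprove.

\section{Proof sketch}\label{sec:sketch}
We study the function $\eta\mapsto H_b(f+\eta v)$ of one real variable. Three lemmas control its value at $0$, its slope at $0$, and its distance from its tangent line.

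\begin{lemma}\label{lem:output}
If $\lVert f\rVert\le\rho\sqrt{N_0}$, then $|H_b(f)|\le5\rho L^t$ with probability at least $0.96$.
\end{lemma}

\begin{lemma}\label{lem:gradient}
W.h.p., $\lVert v\rVert\ge0.9c^t$.
\end{lemma}

\begin{lemma}\label{lem:linear}
W.h.p., for all $\eta\in\R$,
\[
\big|H_b(f+\eta v)-H_b(f)-\eta\lVert v\rVert^2\big|\le\eta^2|G|^{-1/4}.
\]
\end{lemma}

So a step of length $R$ moves the output by about $R\lVert v\rVert\ge5.4\rho L^t$, which is more than $|H_b(f)|$.

Here is the reason for Lemma~\ref{lem:linear}. When a vector of pre-activations moves by $w$, linearizing $\sigma$ causes an error of Euclidean norm $O(\lVert w\rVert_4^2)$. For a gradient step, $w$ is to first order a linear image of the Gaussian vector $u$, whose entries have size $N_t^{-1/2}$. This makes $\lVert w\rVert_4^2$ of order $N_t^{-1/2}$, up to a constant power of the norms of the layers. We therefore begin with a rough bound on these norms.

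\section{The norm of a single linear convolutional layer}\label{sec:norm}
Let $p:=\lceil2\log|G|\rceil$, with the natural logarithm, and let $M:=(1+L)e\sqrt{2Kp}=O(\sqrt{\log|G|})$. Let $\cE$ be the event that $(1+L)\lVert\Lambda_\ell\rVert\le M$ for all $\ell\in[t]$. It does not depend on $u$, and it implies $\lVert J_\ell\rVert\le M^\ell$ for all $\ell$.

\begin{lemma}\label{lem:norm}
The event $\cE$ holds w.h.p.
\end{lemma}

\begin{proof}
Fix $\ell$, and write $\Lambda=\Lambda_\ell$ and $m=m_\ell$. View $\Lambda$ as a bipartite graph between rows and columns, whose edges are labeled by weights. Then $\tr\big((\Lambda\Lambda^\top)^p\big)$ is the sum, over closed walks of $2p$ steps that start at a row, of the product of the labels. By \eqref{eq:wick}, its expectation is $m^{-p}$ times the number of ways to choose a pairing of the $2p$ steps and such a walk in which paired steps have the same label.

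There are at most $(2p)^p$ pairings and $N_\ell$ starting rows. Given these, build the walk step by step. By \eqref{eq:pattern}, the earlier step of a pair has at most $Km$ options. The later step has at most one, because its label is already determined. Thus
\[
\E\lVert\Lambda\rVert^{2p}\le\E\tr\big((\Lambda\Lambda^\top)^p\big)\le m^{-p}(2p)^pN_\ell(Km)^p=N_\ell(2Kp)^p .
\]
Since $N_\ell\le|G|^2$, Markov's inequality gives $\Pr\big[\lVert\Lambda\rVert>e\sqrt{2Kp}\big]\le N_\ell e^{-2p}\le|G|^{-2}$. Now sum over the $t$ layers.
\end{proof}

\section{Lower bounding the norm of the gradient}\label{sec:gradient}
Different positions share their weights, but different channels do not. So we average over positions first, and then use the independence of the channels.

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Fix $\ell$ and condition on the earlier layers. This fixes $h^{(\ell-1)}$, $J_{\ell-1}$ and $s:=S(J_{\ell-1})$. Let $a_{g,j}$ be row $(g,j)$ of $\Lambda_\ell$, and for each channel $j\in[d_\ell]$ put
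\[
Q_j:=\frac1{|G|}\sum_{g\in G}\lVert a_{g,j}J_{\ell-1}\rVert^2,\qquad
Y_j:=\frac1{|G|}\sum_{g\in G}\sigma'\big(a_{g,j}h^{(\ell-1)}\big)^2\,\lVert a_{g,j}J_{\ell-1}\rVert^2 .
\]
The average of the $Q_j$ is $S(\Lambda_\ell J_{\ell-1})$, and the average of the $Y_j$ is $S(J_\ell)$. Each pair $(Q_j,Y_j)$ is the same function of the weights of its own channel, so the pairs are iid, and $\E Q_j=s$ by \eqref{eq:isometry}.

Negating the weights preserves their law, and in $Y_j$ it only negates the arguments of $\sigma'$. Averaging the two versions of $Y_j$ and using $\sigma'(r)^2+\sigma'(-r)^2\ge2c^2$, we get $\E Y_j\ge c^2s$. Also, $0\le Y_j\le L^2Q_j$, and $Q_j$ is a positive semidefinite quadratic form in the weights, so $\E Y_j^2\le3L^4s^2$ by \eqref{eq:quadratic}. Hence $S(J_\ell)$ has mean at least $c^2s$ and variance at most $3L^4s^2/d_\ell$. By Chebyshev's inequality,
\[
S(J_\ell)\ge\Big(1-\frac1{10t}\Big)c^2\,S(J_{\ell-1})
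\]
except with probability $O(1/d_\ell)$; this is trivial if $s=0$. Since $S(J_0)=1$, it follows that w.h.p.\ $S(J_t)\ge0.9c^{2t}$.

Now fix convolutional layers for which both this bound and $\cE$ hold. By \eqref{eq:quadratic}, over the choice of $u$, the variable $\lVert v\rVert^2=u^\top J_tJ_t^\top u$ has mean $S(J_t)\ge0.9c^{2t}$ and variance
\[
\frac{2\tr\big((J_tJ_t^\top)^2\big)}{N_t^2}\le\frac{2M^{4t}}{N_t}\le\frac{2M^{4t}}{|G|}\longrightarrow0 .
\]
By Chebyshev's inequality and Lemma~\ref{lem:norm}, w.h.p.\ $\lVert v\rVert^2\ge0.81c^{2t}$.
\end{proof}

\section{Linearity along the gradient}\label{sec:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
By Lemma~\ref{lem:norm} we may fix convolutional layers satisfying $\cE$, so that only $u$ is random. Define the first-order motion of the pre-activations and the linearization error of layer $\ell$ by
\[
w_\ell:=\Lambda_\ell J_{\ell-1}v,\qquad r_\ell:=h^{(\ell)}(f+\eta v)-h^{(\ell)}-\eta J_\ell v .
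\]
Then $r_0=0$, and
\[
r_\ell=\sigma\big(z^{(\ell)}+\eta w_\ell+\Lambda_\ell r_{\ell-1}\big)-\sigma\big(z^{(\ell)}\big)-\eta D_\ell w_\ell .
\]
Deleting the term $\Lambda_\ell r_{\ell-1}$ changes the right side by at most $L\lVert\Lambda_\ell r_{\ell-1}\rVert\le M\lVert r_{\ell-1}\rVert$ in norm. By Taylor's theorem, coordinate $i$ of what remains is at most $\frac\beta2\eta^2(w_\ell)_i^2$ in absolute value. Therefore
\[
\lVert r_\ell\rVert\le M\lVert r_{\ell-1}\rVert+\frac\beta2\eta^2\lVert w_\ell\rVert_4^2 .
\]
The quantity to be bounded is $|\langle u,r_t\rangle|$. As $M\ge1$, for all $\eta$ it is at most $\kappa\eta^2$, where
\[
\kappa:=\frac\beta2M^t\,\lVert u\rVert\sum_{\ell=1}^t\lVert w_\ell\rVert_4^2 .
\]

To bound $\kappa$, write $w_\ell=Bu$ with $B:=\Lambda_\ell J_{\ell-1}J_t^\top$. This is a fixed matrix with $N_t$ columns and $\lVert B\rVert\le M^{2t}$. Its rows $b_i$ satisfy $\lVert b_i\rVert\le\lVert B\rVert$ and $\sum_i\lVert b_i\rVert^2=\lVert B\rVert_F^2\le N_t\lVert B\rVert^2$. Since $(w_\ell)_i\sim\cN(0,\lVert b_i\rVert^2/N_t)$,
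\[
\E\lVert w_\ell\rVert_4^4=\frac3{N_t^2}\sum_i\lVert b_i\rVert^4\le\frac{3\lVert B\rVert^4}{N_t}\le\frac{3M^{8t}}{|G|}.
\]
We have $\E\lVert u\rVert^2=1$, so Cauchy--Schwarz gives $\E\kappa\le\beta tM^{5t}|G|^{-1/2}$. By Markov's inequality, $\kappa>|G|^{-1/4}$ has probability at most $\beta tM^{5t}|G|^{-1/4}$, which tends to $0$.
\end{proof}

\section{Deriving the main result}\label{sec:main}

\begin{proof}[Proof of Lemma~\ref{lem:output}]
Since $|\sigma(r)|\le L|r|$ and $\Lambda_\ell$ is independent of $h^{(\ell-1)}$, identity \eqref{eq:isometry} gives $\E S(h^{(\ell)})\le L^2\,\E S(h^{(\ell-1)})$. Hence
\[
\E\big[H_b(f)^2\big]=\E S(h^{(t)})\le L^{2t}S(f)\le\rho^2L^{2t},
\]
and Markov's inequality gives $\Pr\big[|H_b(f)|>5\rho L^t\big]\le1/25$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d_\star$ is large enough, the conclusions of Lemmas~\ref{lem:output}--\ref{lem:linear} hold together with probability at least $0.95$. In that case $v\ne0$, and $\eta:=R/\lVert v\rVert=O(\rho)$. For each $y\in\{-1,1\}$,
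\[
y\,H_b(f+y\eta v)\ \ge\ R\lVert v\rVert-|H_b(f)|-\eta^2|G|^{-1/4}\ \ge\ 5.4\rho L^t-5\rho L^t-O\big(\rho^2|G|^{-1/4}\big).
\]
Since $\rho\le1$ and $|G|\ge d_\star$, this is positive when $d_\star$ is large enough.
\end{proof}

\end{document}
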